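\documentclass[11pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\algname}[1]{\textsf{#1}}

\begin{document}

\title{\textbf{A Simpler Analysis of Error Compensation}\\ \textbf{with Absolute Compression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error compensation lets distributed gradient methods communicate through biased compressors. Danilova and Gorbunov (2022) \cite{danilova2022} proved a unified convergence theorem for Error Compensated \algname{SGD} (\algname{EC-SGD}) with absolute compression on smooth, convex, quasi strongly convex problems. Their proof treats the accumulated error as a perturbation and removes it with two Young inequalities, a bound on the gradient norm, and the relation $\mu \le L$. In this note, we give a proof that needs none of these four steps. We compare the iterates with the solution shifted by half of the error, after which the perturbation is handled by a two-line inequality valid for every smooth convex function. The argument gives the whole theorem, with the same stepsizes, weights, and rates. It also makes the compression term four times smaller and requires only quadratic growth in place of quasi strong convexity.
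\end{abstract}

\section{Introduction}

When a large model is trained on many machines, sending gradients can take longer than computing them, so the gradients are often compressed. Biased compression can destroy convergence. The usual remedy is \emph{error compensation} \cite{seide2014}: each worker stores what the compressor has discarded and adds it to the next message.

The resulting method, \algname{EC-SGD}, was analyzed for contractive compressors in \cite{stich2018,stich2020} using the perturbed iterates of \cite{mania2017}, and a unified theory covering variance reduction was built in \cite{gorbunov2020}. The authors of \cite{sahu2021} considered \emph{absolute} compressors, whose mean squared error is bounded uniformly over all inputs. Danilova and Gorbunov \cite[Theorem~2.2]{danilova2022} then proved a single theorem for such compressors that covers many gradient estimators, including arbitrary sampling and \algname{LSVRG}. More recent works give tight rates for contractive compressors on strongly convex problems \cite{thomsen2025,thomsen2026} and bounds at the virtual iterates for composite problems \cite{gao2025}. Their settings differ from that of \cite{danilova2022}.

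To our knowledge, the simplest available proof of the theorem of \cite{danilova2022} is the original one. Its core is the descent lemma of \cite{stich2020}, which extends one from \cite{stich2018}. There, quasi strong convexity is applied at the real iterate, although the contraction is needed at the virtual one, and several further estimates are spent on this mismatch. We show that they can be avoided.

\subsection{Main Contributions}

\begin{itemize}
    \item[$\diamond$] \textbf{A simpler proof of the unified theorem.} We replace the perturbation estimates by one inequality (Lemma~\ref{lem:key}). It follows directly from the tangent bounds for a smooth convex function and does not involve the quasi strong convexity constant. The virtual iterates, the Lyapunov function, and the weighted summation are standard, and we take them from \cite{stich2018,stich2020,gorbunov2020,danilova2022}. No result of these papers is used in the proof.

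    \item[$\diamond$] \textbf{A stronger statement from the same argument.} The compression term $3L\gamma\Delta^2$ of \cite{danilova2022} becomes $\tfrac34 L\gamma\Delta^2$, and quasi strong convexity is relaxed to quadratic growth (Theorem~\ref{thm:main}).
\end{itemize}

\subsection{Preliminaries}

\noindent\textbf{Problem.} A server and $n$ workers solve
\begin{equation*}
    \min_{x\in\R^d}\Big\{f(x) = \tfrac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation*}
where worker $i$ holds $f_i$. We fix a minimizer $x^*$ and write $f^* = f(x^*)$. The function $f$ is convex and $L$-smooth, i.e., $\nabla f$ is $L$-Lipschitz. We use these properties through the tangent bounds
\begin{equation}
    0 \le f(v) - f(u) - \langle \nabla f(u), v-u\rangle \le \tfrac{L}{2}\|v-u\|^2 \qquad \forall u,v\in\R^d, \label{eq:tangent}
\end{equation}
see \cite[Theorem~2.1.5]{nesterov2004}. For $\mu\ge0$, the function $f$ is \emph{$\mu$-quasi strongly convex} if
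\begin{equation}
    \langle\nabla f(x), x-x^*\rangle \ge f(x) - f^* + \tfrac{\mu}{2}\|x-x^*\|^2 \qquad \forall x\in\R^d, \label{eq:qsc}
\end{equation}
and it has \emph{$\mu$-quadratic growth} if
\begin{equation}
    f(x) - f^* \ge \tfrac{\mu}{2}\|x-x^*\|^2 \qquad \forall x\in\R^d. \label{eq:qg}
\end{equation}
It is known that \eqref{eq:qsc} implies \eqref{eq:qg} with the same $\mu$ \cite[Theorem~4]{necoara2019}. Appendix~\ref{app:aux} contains a short proof.

\medskip
\noindent\textbf{Compression.} We work with the class of operators studied in \cite{sahu2021,danilova2022}.
\begin{definition}\label{def:abs}
    A possibly random map $\cC:\R^d\to\R^d$ is an absolute compressor with parameter $\Delta\ge0$ if $\EE[\|\cC(x)-x\|^2]\le\Delta^2$ for every $x\in\R^d$.
\end{definition}
\noindent As usual, the randomness of each call to $\cC$ is independent of its input.

\medskip
\noindent\textbf{Method.} \algname{EC-SGD} with stepsize $\gamma>0$ starts from a point $x^0$ and errors $e_1^0=\dots=e_n^0=0$. At iteration $k\ge0$, worker $i$ forms a stochastic gradient $g_i^k$ and transmits $v_i^k$, and the updates are
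\begin{equation}
    v_i^k = \gamma\,\cC\big(g_i^k + e_i^k/\gamma\big),\qquad
    e_i^{k+1} = e_i^k + \gamma g_i^k - v_i^k,\qquad
    x^{k+1} = x^k - \tfrac1n\sum_{i=1}^n v_i^k. \label{eq:method}
\end{equation}
We write $g^k$ and $e^k$ for the averages of $g_i^k$ and $e_i^k$ over the workers, and $\EE_k$ for the expectation conditioned on the history before iteration $k$.

\medskip
\noindent\textbf{Paper organization.} Section~\ref{sec:unified} states the theorem and the key inequality and compares the argument with earlier ones. Section~\ref{sec:growth} shows what is gained by assuming only \eqref{eq:qg}. Complete proofs are in the Appendix.

\section{Unified Analysis}\label{sec:unified}

The condition on the gradient estimator is that of \cite[Assumption~2.1]{danilova2022}, which originates in \cite{gorbunov2019,gorbunov2020}.

\begin{assumption}\label{as:key}
    There are constants $A,B,C,D_1,D_2\ge0$ and $\rho\in(0,1]$, and random variables $\sigma_k^2\ge0$ determined by the history before iteration $k$, such that for every $k\ge0$ we have $\EE_k[g^k]=\nabla f(x^k)$ and
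    \begin{align}
        \EE_k\big[\|g^k\|^2\big] &\le 2A\big(f(x^k)-f^*\big) + B\sigma_k^2 + D_1, \label{eq:moment}\\
        \EE_k\big[\sigma_{k+1}^2\big] &\le (1-\rho)\sigma_k^2 + 2C\big(f(x^k)-f^*\big) + D_2. \label{eq:sigma}
    \end{align}
\end{assumption}

The following result is proved in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
    Suppose that $f$ is convex and $L$-smooth and satisfies \eqref{eq:qsc}, or only \eqref{eq:qg}, with some $\mu\ge0$. Run \algname{EC-SGD} with an absolute compressor under Assumption~\ref{as:key}, using a stepsize $\gamma>0$ such that $4\gamma(A+CF)\le1$, where $F=\tfrac{4B}{3\rho}$. Put
    \begin{gather*}
        \eta=\min\big\{\tfrac{\gamma\mu}{2},\tfrac{\rho}{4}\big\},\qquad
        w_k=(1-\eta)^{-(k+1)},\qquad
        W_K=\sum_{k=0}^K w_k,\qquad
        \overline{x}^K=\tfrac{1}{W_K}\sum_{k=0}^K w_kx^k,\\
        T_0=\|x^0-x^*\|^2+F\gamma^2\sigma_0^2,\qquad
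        D = D_1+FD_2+\tfrac34L\gamma\Delta^2.
    \end{gather*}
    Then for every $K\ge0$
    \begin{align}
        \EE\big[f(\overline{x}^K)-f^*\big] &\le \frac{2(1-\eta)^{K+1}\EE[T_0]}{\gamma} + 2\gamma D &&\text{if } \mu>0, \label{eq:main_sc}\\
        \EE\big[f(\overline{x}^K)-f^*\big] &\le \frac{2\EE[T_0]}{\gamma(K+1)} + 2\gamma D &&\text{if } \mu=0. \label{eq:main_c}
    \end{align}
\end{theorem}

Theorem~2.2 of \cite{danilova2022} is this statement under \eqref{eq:qsc}, with a unique minimizer, and with the larger quantity $D_1+FD_2+3L\gamma\Delta^2$ in place of $D$. It therefore follows from Theorem~\ref{thm:main}.

The virtual iterate $\tx^k=x^k-e^k$ moves like uncompressed \algname{SGD}, except that its gradients are taken at $x^k$. The only difficulty beyond the analysis of uncompressed \algname{SGD} is thus to bound $\langle\nabla f(x^k),\tx^k-x^*\rangle$ from below. We do this with the next lemma.

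\begin{lemma}[Key Inequality]\label{lem:key}
    If $f$ is convex and $L$-smooth, then for all $x,y\in\R^d$
    \begin{equation}
        2\langle\nabla f(x),y-x^*\rangle \ge \big(f(x)-f^*\big) + \big(f(y)-f^*\big) - \tfrac{3L}{4}\|x-y\|^2. \label{eq:key}
    \end{equation}
\end{lemma}

For $x=x^k$ and $y=\tx^k$, each term on the right has one job. The first is the suboptimality that we want to bound. The second gives the contraction through \eqref{eq:qg}, already at the point where it is needed. The third is the cost of compression. The constant $\tfrac34$ in \eqref{eq:key} cannot be lowered, since equality holds for $f(x)=\tfrac L2\|x\|^2$ and $y=-x$.

For comparison, the proofs in \cite{stich2020,danilova2022} split the same inner product into $\langle\nabla f(x^k),x^k-x^*\rangle$ and $-\langle\nabla f(x^k),e^k\rangle$ and apply \eqref{eq:qsc} to the first part. They then need
\begin{enumerate}
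    \item[(i)] Young's inequality with a tuned parameter for the second part;
    \item[(ii)] the bound $\|\nabla f(x^k)\|^2\le2L(f(x^k)-f^*)$, to absorb the gradient norm created by (i);
    \item[(iii)] another Young inequality, to pass from $\|x^k-x^*\|^2$ to $\|\tx^k-x^*\|^2$;
    \item[(iv)] the relation $\mu\le L$, to merge the errors created by (i) and (iii).
\end{enumerate}
In our proof neither $\|\nabla f(x^k)\|^2$ nor $\|x^k-x^*\|^2$ arises, so these four steps disappear. The one auxiliary fact we use instead is that \eqref{eq:qsc} implies \eqref{eq:qg}. The earlier one-step estimate has the merit of holding for nonconvex functions that satisfy \eqref{eq:qsc}, whereas Lemma~\ref{lem:key} uses convexity. This costs nothing here, because the theorem of \cite{danilova2022} assumes convexity.

The closest relative of Lemma~\ref{lem:key} is the classical three-point inequality, obtained by combining the two bounds in \eqref{eq:tangent} at a common base point. Versions of it are used for gradients computed at shifted points in \cite{devolder2013}, \cite[Lemma~5]{karimireddy2020}, and \cite[Lemma~3]{dai2026}. Function values at virtual iterates are tracked in \cite{gao2025}, and quadratic growth replaces strong convexity for delayed gradients in \cite{zhang2017}. What we add is the comparison point $x^*+\tfrac12(x-y)$, which produces the suboptimality at the real and the virtual iterate at once. We have not seen this choice in earlier analyses of error compensation.

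\section{Absolute Compression and Quadratic Growth}\label{sec:growth}

Even for smooth convex functions, the best constant in \eqref{eq:qg} can be much larger than the best constant in \eqref{eq:qsc}. Let $d=1$, $0<\mu<L$, and
\begin{equation*}
    f(x)=\int_0^{|x|}\max\big\{\mu t,\;L\min\{t,1\}\big\}\,dt .
\end{equation*}
The derivative $f'$ is continuous and piecewise linear with slopes $L$, $0$, and $\mu$, so $f$ is convex and $L$-smooth, with $x^*=0$ and $f^*=0$. The integrand is at least $\mu t$, so \eqref{eq:qg} holds with constant $\mu$. At $x=L/\mu$ we have $f'(x)=L$ and $f(x)=Lx-L/2$, hence $xf'(x)-f(x)=L/2$. Any constant admissible in \eqref{eq:qsc} is therefore at most $\mu^2/L$. For this function, Theorem~\ref{thm:main} gives $\eta=\min\{\tfrac{\gamma\mu}{2},\tfrac\rho4\}$, while the theorem of \cite{danilova2022} gives at most $\min\{\tfrac{\gamma\mu^2}{2L},\tfrac\rho4\}$.

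Assumption~\ref{as:key} is verified for \algname{EC-SGD} with arbitrary sampling and for \algname{EC-LSVRG} in \cite[Propositions~3.2 and~4.1]{danilova2022}, without any use of \eqref{eq:qsc}. In the setting of those propositions, Theorem~\ref{thm:main} thus applies to both methods under quadratic growth.

\appendix

\section{Missing Proofs from Section~\ref{sec:unified}}\label{app:proofs}

Translating the variable and subtracting a constant from $f$, we assume throughout the Appendix that $x^*=0$ and $f^*=0$.

\subsection{Proof of Lemma~\ref{lem:key}}

Let $z=\tfrac12(x-y)$. The lower bound in \eqref{eq:tangent} for $(u,v)=(x,z)$ and the upper bound for $(u,v)=(x,y)$ give
\begin{align*}
    2\langle\nabla f(x),y\rangle
    &= 2\langle\nabla f(x),x-z\rangle + \langle\nabla f(x),y-x\rangle\\
    &\ge 2\big(f(x)-f(z)\big) + f(y)-f(x)-\tfrac L2\|x-y\|^2 .
\end{align*}
Since $\nabla f(0)=0$, the upper bound for $(u,v)=(0,z)$ gives $2f(z)\le\tfrac L4\|x-y\|^2$, and \eqref{eq:key} follows. \qed

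\subsection{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:method}, the points $\tx^k=x^k-e^k$ satisfy $\tx^0=x^0$ and $\tx^{k+1}=\tx^k-\gamma g^k$. Each $e_i^k$ is either zero or of the form $\gamma(u-\cC(u))$, so $\EE\|e^k\|^2\le\tfrac1n\sum_i\EE\|e_i^k\|^2\le\gamma^2\Delta^2$.

Let $T_k=\|\tx^k\|^2+F\gamma^2\sigma_k^2$. Since $g^k$ is unbiased,
\begin{equation*}
    \EE_k[T_{k+1}] = \|\tx^k\|^2 - 2\gamma\langle\nabla f(x^k),\tx^k\rangle + \gamma^2\,\EE_k\big[\|g^k\|^2+F\sigma_{k+1}^2\big].
\end{equation*}
We bound the middle term by Lemma~\ref{lem:key} and \eqref{eq:qg}, which holds under either hypothesis by Lemma~\ref{lem:qg}. We bound the last term by \eqref{eq:moment}, \eqref{eq:sigma}, and $B=\tfrac34\rho F$:
\begin{align*}
    2\langle\nabla f(x^k),\tx^k\rangle &\ge f(x^k)+\tfrac\mu2\|\tx^k\|^2-\tfrac{3L}{4}\|e^k\|^2,\\
    \EE_k\big[\|g^k\|^2+F\sigma_{k+1}^2\big] &\le 2(A+CF)f(x^k)+\big(1-\tfrac\rho4\big)F\sigma_k^2+D_1+FD_2 .
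\end{align*}
As $2\gamma^2(A+CF)\le\tfrac\gamma2$, taking full expectations yields
\begin{equation}
    \EE[T_{k+1}]+\tfrac\gamma2\,\EE[f(x^k)] \le (1-\eta)\,\EE[T_k]+\gamma^2D. \label{eq:step}
\end{equation}
We may assume $\EE[T_0]<\infty$, and then all terms in \eqref{eq:step} are finite by induction. Multiply \eqref{eq:step} by $w_k$ and sum over $k=0,\dots,K$. The sum telescopes because $(1-\eta)w_k=w_{k-1}$, where $w_{-1}=1$. By convexity of $f$ and $T_{K+1}\ge0$,
\begin{equation*}
    \EE[f(\overline{x}^K)] \le \frac{1}{W_K}\sum_{k=0}^K w_k\,\EE[f(x^k)] \le \frac{2\EE[T_0]}{\gamma W_K}+2\gamma D .
\end{equation*}
Now $W_K\ge w_K=(1-\eta)^{-(K+1)}$ gives \eqref{eq:main_sc}, and $W_K=K+1$ for $\mu=0$ gives \eqref{eq:main_c}. \qed

\section{Auxiliary Results}\label{app:aux}

For completeness, we prove the following known fact by the usual differentiation along a ray.

\begin{lemma}[see Theorem~4 in \cite{necoara2019}]\label{lem:qg}
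    Inequality \eqref{eq:qsc} implies \eqref{eq:qg}.
\end{lemma}
\begin{proof}
    For $t\in(0,1]$, let $\varphi(t)=f(tx)/t\ge0$. By \eqref{eq:qsc}, $\varphi'(t)=\big(\langle\nabla f(tx),tx\rangle-f(tx)\big)/t^2\ge\tfrac\mu2\|x\|^2$. Hence $f(x)=\varphi(1)\ge(1-t)\tfrac\mu2\|x\|^2$, and we let $t\to0$.
\end{proof}

\end{document}
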